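# Identifiability Analysis of Linear SDE Systems from Finitely Many Snapshots: Four Suffice and Three Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

When individuals cannot be tracked over time, a stochastic differential equation (SDE) must be learned from snapshots, that is, from its marginal laws at a few times. Linear SDEs with unknown drift and diffusion are known to be generically identifiable from the whole curve of marginals. We determine how many snapshots are needed. In every dimension $d\ge2$, and for every initial law with finite second moments, four snapshots identify almost every drift and diffusion if and only if the four times do not lie in a common arithmetic progression. The identification is global, places no bound on the norm or spectrum of competing systems, and uses only covariance matrices. Four is optimal: from a centered Gaussian start, three snapshots leave a continuum of drifts for almost every system. Three snapshots do suffice when no projection of the initial state is a centered Gaussian, and two never suffice.

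## 1 Introduction

Many experiments record the evolution of a population without following its members. Single-cell sequencing, for example, destroys each cell it measures, so a time course consists of independent samples from a few marginal laws [13, 18]. Causal conclusions from such data require that these laws determine the dynamics. Since every time point is a separate experiment, the number of time points required is a basic design question.

We study the linear SDE

$$
dX_t=AX_t\,dt+H^{1/2}\,dB_t,\qquad X_0\sim p_0, \tag{1}
$$

where $X_t\in\mathbb R^d$ and $B$ is a standard Brownian motion independent of $X_0$. Both the drift $A\in\mathbb R^{d\times d}$ and the diffusion $H\succeq0$ are unknown. The law $p_t$ of $X_t$ is the *snapshot* at time $t$. Throughout, $d\ge2$ and $p_0$ has finite second moments.

Guan et al. [6] proved that almost every $(A,H)$ is determined by the continuously observed curve $(p_t)_{t\ge0}$. They also characterized the initial laws for which every $(A,H)$ is determined. These theorems leave open how many snapshots are needed. General results for differential equations [15, 17] lead to bounds of order $d^2$. We show that the answer does not depend on the dimension, and we treat two observation settings.

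1. **Four or more snapshots.** For every initial law, almost every system is identifiable if and only if the observation times do not lie in a common arithmetic progression.
2. **Three snapshots.** The same conclusion holds if the initial law has a bounded symmetry group. It fails, for all choices of times, if the initial law is centered Gaussian up to an independent component of dimension less than $(d-1)/4$.

## 2 Background

### 2.1 Causal interpretation of the SDE system

A nonzero entry $A_{ik}$ represents a direct effect of variable $k$ on variable $i$ [6, 16]. With too few snapshots, even the direction of an effect can be undetermined. Let $X_0=0$, put $\ell=\log2$, and consider

$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
H=\begin{bmatrix}7/6&-1/2\\-1/2&1\end{bmatrix},\qquad
A'=\frac\ell2\begin{bmatrix}1&0\\2&-1\end{bmatrix},\quad
H'=\begin{bmatrix}\ell&\ell-1\\\ell-1&5\ell-2\end{bmatrix}.
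$$

Both diffusions are positive definite. Direct integration gives, for both systems,

$$
p_0=\delta_0,\qquad p_1=\mathcal N(0,I),\qquad p_2=\mathcal N\left(0,\begin{bmatrix}3&1\\1&2\end{bmatrix}\right).
$$

In the first system variable 2 drives variable 1. In the second the direction is reversed.

### 2.2 Identifiability and the covariance equation

Let $\Theta=\mathbb R^{d\times d}\times\mathrm{Sym}_d(\mathbb R)$, a space of dimension $N=d^2+d(d+1)/2$. Let $\Theta_+$ be the subset where the second matrix is positive semidefinite. A *design* with $n$ snapshots is a list of times $0=t_0<t_1<\dots<t_{n-1}$. The initial law counts as one of the snapshots.

**Definition 2.1.** Fix $p_0$ and a design. System (1) is *$(A,H)$-identifiable* if no other pair in $\Theta_+$ produces the same laws $p_{t_0},\dots,p_{t_{n-1}}$. It is *generically identifiable* if it is $(A,H)$-identifiable for Lebesgue-almost every $(A,H)\in\Theta_+$.

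An exceptional set cannot be avoided in general. For instance, if $X_0=0$ and $H=I$, all skew-symmetric drifts give the same marginals at all times.

Write $\Sigma_t=\mathrm{Cov}(X_t)$ and

$$
Q_t(A,D)=\int_0^te^{sA}De^{sA^\top}ds .
$$

Then $X_t$ is the sum of $e^{tA}X_0$ and an independent $\mathcal N(0,Q_t(A,H))$ vector.

**Lemma 2.2.** (a) With $D=A\Sigma_0+\Sigma_0A^\top+H$, we have $\Sigma_t-\Sigma_0=Q_t(A,D)$.

(b) For fixed $t>0$, the linear map $Q_t(A,\cdot)$ on symmetric matrices is invertible for almost every $A$. It is invertible whenever all eigenvalues of $A$ have negative real part.

*Proof.* The covariance satisfies $\dot\Sigma=A\Sigma+\Sigma A^\top+H$. Differentiating again removes $H$ and gives $\dot\Sigma_t=e^{tA}De^{tA^\top}$, which proves (a).

The determinant of $Q_t(A,\cdot)$ is analytic in $A$ and nonzero at $A=0$. Its eigenvalues are $\int_0^te^{s(\lambda_i+\lambda_k)}ds$, where the $\lambda_i$ are the eigenvalues of $A$. This proves (b). ∎

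The covariance equation is a linear ODE with the constant hidden input $H$. The matrix $D$ is the vector $\boldsymbol\gamma$ of Wang et al. [17, Theorem 4.1] for that ODE with one latent variable.

## 3 Identifiability analysis from four snapshots

**Theorem 3.1.** For every $p_0$ and every design with $n\ge4$, system (1) is generically identifiable if and only if condition **A1** holds.

> **A1:** some ratio $t_a/t_b$ with $a,b\ge1$ is irrational.

Under **A1**, the covariance matrices of the snapshots already determine almost every $(A,H)$. If **A1** fails, then for any $n\ge2$ there is a nonempty open set of unidentifiable pairs.

The proof is in Appendix B.1. Condition **A1** says that the times do not lie in a common arithmetic progression. For example, the design $(0,1,\sqrt2,2)$ works in every dimension and for every initial law. Two snapshots always violate **A1**.

The theorem rests on the following statement, which we also use in Section 4. Define maps on $\Theta$ by

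$$
\Phi_1(A,D)=\big(Q_{t_j}(A,D)\big)_{j=1,2,3},\qquad
\Phi_0(A,D)=\big(e^{t_jA}De^{t_jA^\top}\big)_{j=0,1,2}.
$$

**Theorem 3.2.** Let $\kappa\in\{0,1\}$, and suppose that two of the positive times appearing in $\Phi_\kappa$ have irrational ratio. For almost every $\theta\in\Theta$, the differential of $\Phi_\kappa$ at $\theta$ is injective and $\Phi_\kappa^{-1}(\Phi_\kappa(\theta))=\{\theta\}$.

The proof is in Appendix A. A rank computation gives only local uniqueness, because the equations are transcendental and competitors may be arbitrarily large. The global argument has three parts.

- If uniqueness failed on a set of positive measure, two distinct systems would share both their data and the tangent space to the set of attainable data.
- These two objects determine the exponentials of the competitor's eigenvalues algebraically. Irrationality then forces the competitor's spectrum to depend only on the true spectrum.
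- With both spectra fixed, the problem is algebraic and can be specialized to a decoupled system. There the tangent space reveals the eigenvectors.

Since only differences of covariances are used, the result tolerates several hidden influences.

**Corollary 3.3.** Let $n\ge4$ and assume **A1**. Replace the drift in (1) by $AX_t+b(t)$, where $b$ is an unknown deterministic, locally integrable function. Then almost every $(A,H)$ remains identifiable. If the observations also contain independent additive noise with an unknown, time-independent covariance, then $A$ remains identifiable for almost every $(A,H)$.

## 4 Identifiability analysis from three snapshots

With three snapshots, the answer depends on the initial law. Define

$$
\chi(\xi)=\mathbb E\big[e^{\mathrm i\xi^\top X_0}\big]\,e^{\xi^\top\Sigma_0\xi/2},\qquad
\mathcal G=\{U\in GL_d(\mathbb R):\chi(U^\top\xi)=\chi(\xi)\text{ for all }\xi\}.
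$$

The group $\mathcal G$ consists of the linear symmetries of $p_0$ modulo centered Gaussian noise.

### 4.1 Identifiability condition for initial laws with bounded symmetry

**Theorem 4.1.** Let $n=3$ and assume condition **B1**. Then system (1) is generically identifiable if and only if **A1** holds.

> **B1:** the group $\mathcal G$ is bounded.

Condition **B1** holds if there is no $\xi\ne0$ for which $\xi^\top X_0$ is a centered Gaussian variable, with variance zero allowed.

The proof is in Appendix B.2. The theorem covers every compactly supported law that is not contained in a hyperplane through the origin. This includes rotationally symmetric laws, such as the uniform law on a ball.

It also covers the laws in the continuous-time criterion of [6]. For those laws, no nontrivial one-parameter group fixes all cumulants of order different from two. The real algebraic group fixing these cumulants is therefore finite, and it contains $\mathcal G$.

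### 4.2 Unidentifiability for initial laws with a large Gaussian part

**Theorem 4.2.** Let $n=3$ and assume condition **C1**. For every design and almost every $(A,H)\in\Theta_+$, each neighborhood of $(A,H)$ contains a continuum of systems with distinct drifts and the same snapshots.

> **C1:** $X_0$ has the law of $R\zeta+Z$, where $R\in\mathbb R^{d\times r}$, $\zeta$ is a random vector in $\mathbb R^r$, $Z$ is an independent centered Gaussian vector (possibly degenerate), and $4r<d-1$.

The proof is in Appendix B.3. Condition **C1** holds for every centered Gaussian law, with $r=0$. When $d\ge6$, it holds for every Gaussian law and every point mass, with $r=1$.

Together, the theorems give the least number of snapshots for which some design is generically identifying.

| Initial law | Least number of snapshots |
|---|---|
| Any law with finite second moments | 3 or 4 |
| Law satisfying **B1** | exactly 3 |
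| Law satisfying **C1** | exactly 4 |

## 5 Parameter estimation

Suppose that we draw $k$ independent samples at each of four times satisfying **A1**. Let $\hat\Sigma_j$ be the sample covariance at time $t_j$, and put $\hat Y=(\hat\Sigma_j-\hat\Sigma_0)_{j=1,2,3}$. Define

$$
(\hat A,\hat D)\in\arg\min_{\theta'\in\Theta}\Big\{\|\Phi_1(\theta')-\hat Y\|+k^{-1/4}\|\theta'\|\Big\},\qquad
\hat H=\hat D-\hat A\hat\Sigma_0-\hat\Sigma_0\hat A^\top .
$$

**Corollary 5.1.** If $p_0$ has finite fourth moments, then for almost every $(A,H)\in\Theta_+$,

$$
\|\hat A-A\|+\|\hat H-H\|=O_P(k^{-1/2}).
$$

The proof is in Appendix B.4. Four fixed time points thus give the parametric rate without any prior bound on the parameters.

## 6 Related work

**Identifiability from marginal laws.** The closest work is [6], whose identifiability theorems use the continuous curve of marginals. Aalto et al. [1] gave sufficient conditions for identifying linear systems from low-order moments of a few snapshots. Guan et al. [7] obtained a three-snapshot result for gradient drifts with isotropic diffusion. Our model allows rotational drift and arbitrary anisotropic diffusion, and Theorem 4.2 shows that three snapshots can then fail. Identifiability beyond linear drift is studied in [10, 20]. Other work uses trajectory laws [16] or steady states [5, 12, 19]. We know of no earlier determination of the number of snapshots for (1) with unrestricted $A$ and $H$.

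**Identifiability from discrete observations.** Sontag [15] showed that $2N+1$ generic experiments distinguish all distinguishable parameters of an analytic model with $N$ parameters. Here that is about $3d^2$ times. Applying the discrete-observation theorem of [17] to the covariance equation requires $d(d+1)/2+2$ equally spaced snapshots and a spectral restriction. The aliasing construction behind the necessity of **A1** is classical [8, 11], as is the use of irregular times to avoid it [14].

**Tangent spaces and uniqueness.** Comparing the tangent spaces at two preimages of a generic point is a standard idea in tensor identifiability [3, 4]. That theory concerns algebraic maps. Step 2 of Appendix A.3 is what reduces our transcendental problem to an algebraic one.

## 7 Conclusion

Four snapshots are sufficient, and in the worst case necessary, to identify a generic linear SDE in any dimension $d\ge2$. The four-point designs that work are exactly those outside an arithmetic progression.

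We have not decided between three and four for initial laws that satisfy neither **B1** nor **C1**. The constant in Corollary 5.1 depends on the system and the design, and we make no claim that the estimator can be computed efficiently.

## Appendix A. Proof of Theorem 3.2

Besides Sard's theorem and elementary complex analysis, we use two standard facts.

- **F1** [2]. The common zero set of finitely many real analytic functions on an open subset of Euclidean space is a countable union of analytic submanifolds.
- **F2** [9]. Over $\mathbb C$, a projection of a constructible set is constructible. A constructible subset of an irreducible variety that contains a nonempty Euclidean open set contains a nonempty Zariski open set, and is therefore Euclidean dense.

Fix $\kappa$ and write $\Phi=\Phi_\kappa$. This map extends holomorphically to $\Theta_{\mathbb C}=\mathbb C^{d\times d}\times\mathrm{Sym}_d(\mathbb C)$. Transposes never include complex conjugation.

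We regard a triple of symmetric matrices as an element $Y$ of $E=\mathbb C^3\otimes\mathrm{Sym}_d(\mathbb C)$, with entries $Y_{ik}\in\mathbb C^3$. The symbol $\circ$ denotes the entrywise product, and exponentials of vectors are entrywise. Set

$$
\tau=\begin{cases}(t_1,t_2,t_3),&\kappa=1,\\(0,t_1,t_2),&\kappa=0,\end{cases}
\qquad \gamma(\mu)=e^{\mu\tau}-\kappa\mathbf 1\in\mathbb C^3 .
$$

Then $d\gamma/d\mu=\tau\circ\gamma+\kappa\tau$. Fix indices $a,b$ such that $\tau_a,\tau_b>0$ and $\tau_a/\tau_b$ is irrational.

### A.1 Spectral coordinates

Call $\lambda\in\mathbb C^d$ *admissible* if:

1. the $\lambda_i$ are distinct, and $\lambda_i+\lambda_k\ne0$ for all $i,k$;
2. for $i\ne k$, the vectors $\gamma(2\lambda_i),\gamma(\lambda_i+\lambda_k),\gamma(2\lambda_k)$ are linearly independent;
3. when $\kappa=1$, the vectors $\gamma(2\lambda_i),\tau\circ\gamma(2\lambda_i),\tau$ are linearly independent for every $i$.

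By property 2, all $\gamma(\lambda_i+\lambda_k)$ are nonzero, and the vectors $\gamma(2\lambda_i)$ are pairwise nonparallel.

**Lemma A.1.** The admissible vectors form a dense open subset of $\mathbb C^d$.

*Proof.* Admissibility is the nonvanishing of finitely many entire functions, so one example suffices. Take distinct positive real $\lambda_i$. By Rolle's theorem, a nonzero real exponential polynomial $\sum_lq_l(t)e^{\mu_lt}$ with $\sum_l(1+\deg q_l)\le m$ has at most $m-1$ real zeros.

For $\kappa=1$, a failure of property 2 gives a nonzero combination of $1,e^{2\lambda_it},e^{(\lambda_i+\lambda_k)t},e^{2\lambda_kt}$ that vanishes at $0,t_1,t_2,t_3$. A failure of property 3 gives such a combination of $1,t,e^{2\lambda_it},te^{2\lambda_it}$. For $\kappa=0$, a failure of property 2 gives a nonzero combination of three exponentials with three zeros. All three cases are impossible. ∎

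Let $\mathcal Y$ be the irreducible variety of pairs $y=(V,C)$, where $V=[v_1,\dots,v_d]\in GL_d(\mathbb C)$ and $C$ is symmetric with unit diagonal. Its dimension is $N-d$. Define $\theta(y,\lambda)=(A,D)$ by

$$
A=V\operatorname{diag}(\lambda)V^{-1},\qquad
D=\sum_{i,k}(\lambda_i+\lambda_k)^\kappa\,C_{ik}\,v_iv_k^\top .
$$

The pairs $(y,\lambda)$ provide local holomorphic coordinates on a dense open subset of $\Theta_{\mathbb C}$. Indeed, suppose that the spectrum of $A$ satisfies property 1, and that $V^{-1}DV^{-\top}$ has no zero diagonal entry for an eigenbasis $V$. The eigenvalues and eigenvectors can locally be chosen holomorphically, and the condition $C_{ii}=1$ fixes each eigenvector up to sign.

Permuting the eigenpairs, or changing the sign of a column of $V$ together with the corresponding entries of $C$, leaves $\theta$ unchanged.

We now treat the exponentials as free variables. Let $\mathcal Z$ be the set of $z=(z_1,\dots,z_d)\in(\mathbb C^3)^d$, with the first coordinate of each $z_i$ required to equal 1 when $\kappa=0$. On $\mathcal Y\times\mathcal Z$, define the polynomial map

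$$
P(y,z)=\sum_{i,k}C_{ik}\,(z_i\circ z_k-\kappa\mathbf 1)\otimes v_iv_k^\top .
$$

With $z(\lambda)_i=e^{\lambda_i\tau}$, we have

$$
\Phi(\theta(y,\lambda))=P(y,z(\lambda)). \tag{2}
$$

### A.2 Tangent spaces

For $x=(y,z)$, let $J(x)$ be the linear map that sends $(\delta V,\delta C,\delta\lambda)\in\mathbb C^N$ to the derivative of $P$ at $x$ in the direction

$$
\big(\delta V,\ \delta C,\ (\delta\lambda_i\,\tau\circ z_i)_i\big).
$$

Its matrix is polynomial in $x$. When $z=z(\lambda)$, it is the differential of (2). Let $T(x)$ be the image of $J(x)$, and let $T_0(x)$ be the image of the subspace $\delta\lambda=0$.

For fixed $i$, consider the direction $\delta v_i=v_i/2$ and $\delta C_{ik}=\delta C_{ki}=-C_{ik}/2$ for $k\ne i$, with all other variations zero. The terms with $k\ne i$ cancel, so

$$
(z_i\circ z_i-\kappa\mathbf 1)\otimes v_iv_i^\top\in T_0(x)\qquad\text{for every }x\text{ and }i. \tag{3}
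$$

On the Zariski open set where $J$ is injective, $\Psi(x)=(P(x),T(x))$ is an algebraic morphism into $E\times\mathrm{Gr}(N,E)$. Call $x$ *regular* if both $J(x)$ and $d\Psi(x)$ are injective. The regular points form a Zariski open set. On this set the fibers of $\Psi$ are discrete and algebraic, hence finite.

**Lemma A.2.** Let $\lambda$ be admissible, and put $y_0=(I,I)$ and $\gamma_{ik}=\gamma(\lambda_i+\lambda_k)$. Then $x_0=(y_0,z(\lambda))$ is regular, and

$$
T_0(x_0)=\{Y\in E:\ Y_{ll}\in\mathbb C\gamma_{ll}\text{ for all }l\}. \tag{4}
$$

*Proof.* At $x_0$, the differential of $P$ has entries

$$
\begin{aligned}
\delta P_{ik}&=\delta V_{ik}\gamma_{kk}+\delta V_{ki}\gamma_{ii}+\delta C_{ik}\gamma_{ik}\qquad(i\ne k),\\
\delta P_{ii}&=2\,\delta V_{ii}\gamma_{ii}+2\,z_i\circ\delta z_i .
\end{aligned} \tag{5}
$$

By property 2, the first line is an isomorphism $\mathbb C^3\to\mathbb C^3$ for each $i<k$. Setting $\delta z=0$ gives (4).

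For the directions defining $J$, the second line becomes

$$
2\,\delta V_{ii}\gamma_{ii}+2\,\delta\lambda_i(\tau\circ\gamma_{ii}+\kappa\tau).
$$

The two vectors here are independent. For $\kappa=1$ this follows from property 3. For $\kappa=0$ it holds because $\gamma_{ii}$ has nonzero entries and $\tau$ is not constant. Hence $J(x_0)$ is injective.

It remains to show that $d\Psi(x_0)$ is injective. By (5), the kernel of $dP(x_0)$ consists of the directions with $\delta C=0$, $\delta V$ diagonal, and $z_i\circ\delta z_i=-\delta V_{ii}\gamma_{ii}$.

If $\kappa=0$, the first coordinate of this equation gives $\delta V_{ii}=0$. The kernel is then trivial, and we are done.

If $\kappa=1$, the kernel has dimension $d$. For $c\in\mathbb C^d$ near $(1,\dots,1)$, define $x(c)$ near $x_0$ by

$$
V=\operatorname{diag}(c_i^{-1/2}),\qquad C=I,\qquad z_i\circ z_i=\mathbf 1+c_i\gamma_{ii}.
$$

The map $P$ is constant on this $d$-dimensional family, so the kernel is its tangent space at $x_0$. A diagonal $V$ only rescales entries, so the computation above gives

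$$
T(x(c))=\big\{Y:\ Y_{ii}\in\operatorname{span}(\gamma_{ii},\ c_i\,\tau\circ\gamma_{ii}+\tau)\text{ for all }i\big\}.
$$

The $i$-th plane depends only on $c_i$. By property 3, its derivative with respect to $c_i$ is nonzero. Thus $dT$ is injective on the kernel of $dP$, and $d\Psi(x_0)$ is injective. ∎

Call $(y,\lambda)$ *good* if $\lambda$ is admissible and $(y,z(\lambda))$ is regular. The points that are not good form an analytic subset of the connected manifold $\mathcal Y\times\mathbb C^d$. By Lemmas A.1 and A.2 this subset is proper, so the good points are open and dense.

In particular, some maximal minor of $d\Phi$ is a nonzero entire function. Hence $d\Phi$ is injective on a dense open subset of $\Theta_{\mathbb C}$, and at almost every point of $\Theta$.

### A.3 Global uniqueness

Suppose, for a contradiction, that the set of $\theta\in\Theta$ sharing their image with another point is not null.

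**Step 1: the competitor can be chosen holomorphically.** By **F1**, the set

$$
\{(\theta,\theta')\in\Theta^2:\ \theta\ne\theta',\ \Phi(\theta)=\Phi(\theta')\}
$$

is a countable union of analytic submanifolds. By Sard's theorem, the first projection is a submersion at some point of one of them. A local section gives a real analytic map $\varphi$ on an open subset of $\Theta$ such that

$$
\Phi(\varphi(\theta))=\Phi(\theta),\qquad\varphi(\theta)\ne\theta. \tag{6}
$$

Extend $\varphi$ holomorphically to a small complex neighborhood, on which (6) still holds. By the chain rule, $d\varphi$ is invertible wherever $d\Phi$ is injective. After shrinking the domain, $\varphi$ is therefore biholomorphic onto an open set, and it pulls dense open sets back to dense open sets.

Shrinking again, we may write $\varphi$ in spectral coordinates as

$$
(y,\lambda)\longmapsto(y',\lambda')
$$

on a product of polydiscs $\Omega\times\Lambda$, with both $(y,\lambda)$ and $(y',\lambda')$ good. Put $x=(y,z(\lambda))$ and $x'=(y',z(\lambda'))$. Equation (6) and its differential give $\Psi(x)=\Psi(x')$.

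**Step 2: $\lambda'$ depends only on $\lambda$.** Fix $\lambda\in\Lambda$ and a complex affine line $s\mapsto y(s)$ that meets $\Omega$. Put $x(s)=(y(s),z(\lambda))$. The set

$$
\mathcal C=\{(s,\tilde x):\ x(s)\text{ and }\tilde x\text{ are regular},\ \Psi(x(s))=\Psi(\tilde x)\}
$$

is constructible and has finite fibers over $s$. It therefore has dimension at most one.

Fix $i$. The projection of $\mathcal C$ to the two coordinates $((\tilde z_i)_a,(\tilde z_i)_b)$ lies in the zero set of a nonzero polynomial $q$. Whenever $y(s)\in\Omega$, we have $(s,x'(s))\in\mathcal C$, and hence

$$
q\big(e^{\tau_a\lambda_i'(s)},\,e^{\tau_b\lambda_i'(s)}\big)=0 .
$$

If $\lambda_i'(s)$ were nonconstant, the open mapping and identity theorems would give $q(e^{\tau_a\mu},e^{\tau_b\mu})=0$ for all $\mu\in\mathbb C$. This is impossible. The numbers $m\tau_a+m'\tau_b$ are distinct for distinct integer pairs $(m,m')$, so the corresponding exponentials are linearly independent.

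Thus $\lambda'$ is constant along every line in $\Omega$. We conclude that $\lambda'=h(\lambda)$ for a holomorphic map $h$ on $\Lambda$.

**Step 3: specialization to a decoupled system.** Fix $\lambda\in\Lambda$. Put $\lambda'=h(\lambda)$, $z=z(\lambda)$, $z'=z(\lambda')$, $\gamma_{ik}=\gamma(\lambda_i+\lambda_k)$ and $\gamma'_{ik}=\gamma(\lambda_i'+\lambda_k')$.

By Step 2, $z'$ does not vary with $y$. Differentiating $P(y,z)=P(y',z')$ in $y$ therefore gives $T_0(y,z)\subseteq T_0(y',z')$. Both spaces have dimension $N-d$, so they are equal. Together with (3), this shows that every $y\in\Omega$ has a partner $y'=(V',C')\in\mathcal Y$ satisfying

$$
\begin{gathered}
J(y,z)\text{ is injective},\qquad P(y,z)=P(y',z'),\qquad\theta(y,\lambda)\ne\theta(y',\lambda'),\\
\gamma'_{ii}\otimes v_i'v_i'^\top\in T_0(y,z)\quad\text{for all }i.
\end{gathered} \tag{7}
$$

Since $\lambda$ and $\lambda'$ are fixed, (7) defines a constructible subset of $\mathcal Y\times\mathcal Y$. Its first projection contains $\Omega$, so it is Euclidean dense in $\mathcal Y$ by **F2**. We can therefore choose pairs $(y_m,y_m')$ satisfying (7) with $y_m\to y_0=(I,I)$.

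The partners $y_m'$ are not yet known to be bounded. Let $u_{i,m}$ be the $i$-th column of $V_m'$ divided by its Euclidean norm. Pass to a subsequence along which $u_{i,m}\to u_i\ne0$ for every $i$.

Because $J(y_0,z)$ is injective, $T_0(y_m,z)\to T_0(y_0,z)$. The last condition in (7) passes to the limit, and (4) gives

$$
(u_i)_l^2\,\gamma'_{ii}\in\mathbb C\gamma_{ll}\qquad\text{for all }i,l.
$$

The vector $\gamma'_{ii}$ is nonzero and the $\gamma_{ll}$ are pairwise nonparallel. Hence $u_i$ has exactly one nonzero coordinate, say $\pi(i)$, and

$$
u_i\in\mathbb Ce_{\pi(i)},\qquad\gamma(2h_i(\lambda))\in\mathbb C\,\gamma(2\lambda_{\pi(i)}). \tag{8}
$$

The $\gamma'_{ii}$ are also pairwise nonparallel, so $\pi$ is a permutation.

**Step 4: the spectra coincide.** For each permutation $\pi$, the second condition in (8), imposed for all $i$, defines an analytic subset of $\Lambda$. By Step 3 these finitely many subsets cover $\Lambda$, so one of them equals $\Lambda$. Relabel the primed eigenpairs so that this permutation is the identity. Then, for each $i$,

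$$
\gamma(2h_i(\lambda))=c(\lambda)\,\gamma(2\lambda_i) \tag{9}
$$

with $c$ holomorphic and nowhere zero.

If $\kappa=0$, the first coordinate of (9) gives $c=1$. If $\kappa=1$, differentiate (9) in $\lambda_i$. Writing $g=\gamma(2\lambda_i)$, we obtain

$$
2(\partial_ih_i)\,(c\,\tau\circ g+\tau)=(\partial_ic)\,g+2c\,(\tau\circ g+\tau).
$$

By property 3 we may compare the coefficients of $\tau\circ g$ and $\tau$. This gives $c\,\partial_ih_i=c$ and $\partial_ih_i=c$, so again $c=1$.

In both cases $e^{2(h_i-\lambda_i)\tau_a}=e^{2(h_i-\lambda_i)\tau_b}=1$. Since $\tau_a/\tau_b$ is irrational, $h_i(\lambda)=\lambda_i$.

**Step 5: the systems coincide.** Fix $\lambda\in\Lambda$ and take the sequences of Step 3, now with $\lambda'=\lambda$. The permutation in (8) is the identity, because the $\gamma_{ll}$ are pairwise nonparallel. We can thus write $V_m'=U_m\Delta_m$, where $U_m\to I$ and $\Delta_m$ is diagonal.

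We have $P(y_m',z)=P(y_m,z)\to P(y_0,z)$. Multiply each of the three matrices by $U_m^{-1}$ on the left and by $U_m^{-\top}$ on the right. Entrywise, this gives

$$
(\Delta_m)_{ii}(\Delta_m)_{kk}\,(C_m')_{ik}\,\gamma_{ik}\longrightarrow
\begin{cases}\gamma_{ii},&i=k,\\0,&i\ne k.\end{cases}
$$

Every $\gamma_{ik}$ is nonzero and $C_m'$ has unit diagonal. Hence $\Delta_m^2\to I$ and $C_m'\to I$. After changing signs of columns, which alters neither $\theta$ nor $P$, we have $y_m'\to y_0$.

By Lemma A.2, $P(\cdot,z)$ is an immersion at $y_0$, so it is injective near $y_0$. Therefore $y_m'=y_m$ for large $m$. This contradicts the inequality in (7) and proves Theorem 3.2. ∎

## Appendix B. Remaining proofs

### B.1 Proof of Theorem 3.1 and Corollary 3.3

*Sufficiency.* Choose three positive times from the design, two of which have irrational ratio. The map

$$
(A,H)\longmapsto(A,D)=(A,\ A\Sigma_0+\Sigma_0A^\top+H)
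$$

is a linear automorphism of $\Theta$, so it preserves null sets. By Lemma 2.2(a), the observed covariances determine $\Phi_1(A,D)$. By Theorem 3.2, outside a null set they determine $(A,D)$, and hence $H$.

A deterministic input $b(t)$ does not change any covariance. Independent measurement noise with constant covariance does not change the differences $\Sigma_t-\Sigma_0$. In either extended model, every competitor therefore produces differences of the form $\Phi_1(A',D')$, and $(A,D)$ is determined as before. Without measurement noise $\Sigma_0$ is also observed, which determines $H$. This proves Corollary 3.3.

*Necessity.* If **A1** fails, all times are integer multiples of some $\Delta>0$. For $\omega\in\mathbb R$, let

$$
A_\omega=\begin{bmatrix}-1&-\omega\\\omega&-1\end{bmatrix}\oplus\operatorname{diag}(-3,\dots,-d),
$$

where the last block is absent if $d=2$. For real $A$ near $A_1$, let $\Pi(A)$ be the spectral projector of the simple eigenvalue near $-1+\mathrm i$. Set

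$$
A'=A+\frac{2\pi\mathrm i}{\Delta}\Big(\Pi(A)-\overline{\Pi(A)}\Big).
$$

This matrix is real, differs from $A$, and satisfies $e^{\Delta A'}=e^{\Delta A}$. Its eigenvalues have negative real parts. By Lemma 2.2(b), there is a unique symmetric $H'$ with $Q_\Delta(A',H')=Q_\Delta(A,H)$, and it depends continuously on $(A,H)$.

At $(A,H)=(A_1,I)$ we have $A'=A_{1+2\pi/\Delta}$. There $H'=I$, because $Q_\Delta(A_\omega,I)$ does not depend on $\omega$. Hence $H$ and $H'$ are both positive definite on a neighborhood of $(A_1,I)$. On this neighborhood the two systems have the same transition kernel at time $\Delta$. They therefore have the same snapshots at all multiples of $\Delta$, for any $p_0$. ∎

### B.2 Proof of Theorem 4.1

The necessity of **A1** was proved in Appendix B.1. Assume **A1** and **B1**.

The group $\mathcal G$ is closed in $GL_d(\mathbb R)$, and its elements and their inverses are bounded, so it is compact. Averaging $UU^\top$ over Haar measure gives a matrix $S\succ0$ with $USU^\top=S$ for all $U\in\mathcal G$.

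The Gaussian decomposition of $X_t$ gives

$$
\mathbb E\big[e^{\mathrm i\xi^\top X_t}\big]\,e^{\xi^\top\Sigma_t\xi/2}=\chi\big(e^{tA^\top}\xi\big).
$$

The left side is determined by $p_t$. If $(A',H')$ has the same three snapshots as $(A,H)$, it follows that $e^{-t_jA}e^{t_jA'}\in\mathcal G$ for $j=1,2$. Consequently

$$
\Phi_0(A',S)=\Phi_0(A,S). \tag{10}
$$

Let $\mathcal B\subset\Theta$ be the set of points that share their image under $\Phi_0$ with another point. By Theorem 3.2 it is null. By Fubini's theorem, its slice $\{A:(A,S_1)\in\mathcal B\}$ is null for some $S_1\succ0$.

The set $\mathcal B$ is invariant under $(A,D)\mapsto(MAM^{-1},MDM^\top)$ for every $M\in GL_d(\mathbb R)$. Since $S$ is congruent to $S_1$, the slice at $S$ is also null. Thus (10) implies $A'=A$ for almost every $A$. Equality of the covariances at $t_1$ then gives $Q_{t_1}(A,H'-H)=0$. By Lemma 2.2(b), $H'=H$ for almost every $A$.

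For the last assertion, suppose that $U_m\in\mathcal G$ and $\|U_m\|\to\infty$. Choose $\xi_m\to0$ with $\|U_m^\top\xi_m\|=1$, and pass to a subsequence along which $U_m^\top\xi_m\to\xi\ne0$. For every $s\in\mathbb R$,

$$
\chi(s\xi)=\lim_m\chi(sU_m^\top\xi_m)=\lim_m\chi(s\xi_m)=1 .
$$

Hence $\xi^\top X_0\sim\mathcal N(0,\xi^\top\Sigma_0\xi)$. ∎

### B.3 Proof of Theorem 4.2

Under **C1**, $X_t$ has the law of $e^{tA}R\zeta$ plus an independent centered Gaussian vector with covariance

$$
\Gamma_t=e^{tA}\,\mathrm{Cov}(Z)\,e^{tA^\top}+Q_t(A,H).
$$

The snapshots therefore depend on $(A,H)$ only through the analytic map

$$
(A,H)\longmapsto\big(e^{t_jA}R,\ \Gamma_{t_j}\big)_{j=1,2}.
$$

Its target has dimension $2dr+d(d+1)$, which is less than $N$ exactly when $4r<d-1$.

At almost every point of $\Theta_+$, this map attains its maximal rank, $H$ is positive definite, and $Q_{t_1}(A,\cdot)$ is invertible. All three properties persist nearby. By the constant rank theorem, the local fiber is a positive-dimensional submanifold of $\Theta_+$. On this fiber the drift and $\Gamma_{t_1}$ determine the diffusion, so distinct points have distinct drifts. ∎

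### B.4 Proof of Corollary 5.1

Let $\theta=(A,D)$ satisfy both conclusions of Theorem 3.2. There is a constant $c>0$ such that

$$
\|\Phi_1(\theta')-\Phi_1(\theta)\|\ge c\,\|\theta'-\theta\|\qquad\text{whenever }\|\theta'\|\le\|\theta\|+1. \tag{11}
$$

Near $\theta$ this follows from the injectivity of the differential. Away from $\theta$ it follows from global uniqueness and compactness.

Put $\varepsilon=k^{-1/4}$ and $\eta=\|\hat Y-\Phi_1(\theta)\|$. Finite fourth moments give $\eta=O_P(k^{-1/2})$. The objective is continuous and coercive, so a minimizer $\hat\theta$ exists. Comparing its objective value with that of $\theta$ gives

$$
\|\hat\theta\|\le\|\theta\|+\eta/\varepsilon,\qquad
\|\Phi_1(\hat\theta)-\Phi_1(\theta)\|\le2\eta+\varepsilon\|\hat\theta-\theta\|.
$$

With probability tending to one, $\eta\le\varepsilon\le c/2$. On this event, (11) gives $\|\hat\theta-\theta\|\le4\eta/c$. The bound for $\hat H$ follows because $\hat\Sigma_0-\Sigma_0=O_P(k^{-1/2})$. ∎
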